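\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A Stone Theorem for the Nearest Subspace Classifier:\\ Sharp Dimension Conditions for Truncated Kernel PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest subspace (NSS) classifier fits a principal subspace to each class and labels a point by the closest one. We run it in the feature space of a fixed Laplace kernel, with $d_n$ dimensions shared among the classes and one uniform random coordinate appended to the data. We prove that it is strongly consistent for every distribution if and only if $d_n\to\infty$ and $d_n/n\to0$. No bandwidth shrinks and no penalty is used. For data with densities on manifolds the random coordinate is unnecessary, and we find the exact asymptotics of the distance to each subspace. The theorem is false for the Gaussian kernel, because of gaps between eigenvalues. The main step of the proof is that, for the Laplace kernel, one random coordinate closes all local spectral gaps of an arbitrary measure.

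\medskip\noindent
\textbf{Keywords:} Nearest Subspace, Kernel PCA, Universal Consistency, Spectral Gaps
\end{abstract}

\section{Introduction}
In classification one observes independent copies $(x_1,y_1),\dots,(x_n,y_n)$ of a pair $(X,Y)\in\R^D\times\{1,\dots,K\}$ and must predict the label of a new point. A rule $f$ is judged by its risk
\[
R(f)=\bbP[f(X)\ne Y],
\]
whose smallest possible value is the Bayes risk $R^*$. A method is universally consistent if its risk tends to $R^*$ under every distribution. The model result is Stone's theorem~\cite{Stone}: the $k$-nearest neighbor rule has this property when $k\to\infty$ and $k/n\to0$. With ties broken by an extra random coordinate, the convergence is almost sure~\cite{DGKL}. Support vector machines are also universally consistent~\cite{Steinwart}.

Subspace classifiers~\cite{Watanabe,Oja} follow a different principle. Each class is summarized by principal component analysis (PCA), and a point goes to the class that reconstructs it best. Tsuda~\cite{Tsuda} and Maeda and Murase~\cite{Maeda} moved this nearest subspace (NSS) rule to kernel feature spaces, where it remains in use~\cite{Remaki}. The subspaces are fitted for representation alone, so it is not evident that they should find the Bayes rule when classes overlap. Wang~\cite{Wang} gave a consistency theorem for linear NSS under equal priors and a specific subspace-plus-noise model. That paper notes the contrast with the distribution-free guarantees for other methods, and the scarcity of theory for subspace classifiers.

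In this paper we show that kernel NSS obeys an exact analogue of Stone's theorem, with the total dimension in the place of the number of neighbors. The conditions are necessary as well as sufficient. Section~\ref{sec:alg} gives the algorithm and the results, Section~\ref{sec:proof} proves consistency, and Section~\ref{sec:ex} contains the counterexamples.

\section{The Kernel NSS Algorithm and its Universal Consistency}\label{sec:alg}
\subsection{The Kernel NSS Algorithm}
The \emph{randomized} rule works with $Z=(X,U)\in\R^p$, $p=D+1$. Here $U$ is uniform on $[0,1]$ and is drawn independently of everything else for each training and test point. This does not change $R^*$. The \emph{plain} rule works with $Z=X$ and $p=D$. Let $\cH$ be the reproducing kernel Hilbert space of the Laplace kernel on $\R^p$, with feature map $\phi$:
\[
\langle\phi(z),\phi(z')\rangle=e^{-|z-z'|}.
\]

\begin{algorithm}[htbp]
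\caption{Kernel Nearest Subspace Classification}
\begin{algorithmic}
\REQUIRE $\{(z_i,y_i)\}_{i=1}^n$ and a total dimension $d\ge0$.
\FOR{each class $k$ with $n_k\ge1$ samples}
\STATE $\displaystyle\bar\phi_k=\frac1{n_k}\sum_{y_i=k}\phi(z_i),\qquad
\hat S_k=\frac1n\sum_{y_i=k}(\phi(z_i)-\bar\phi_k)^{\otimes2}$.
\ENDFOR
\STATE $\hat\lambda=$ the $(d+1)$st largest among the eigenvalues of all the $\hat S_k$.
\STATE $\hat P_k=$ the projection onto the eigenvectors of $\hat S_k$ with eigenvalue $>\hat\lambda$.
\STATE $r_k(z)=\|(I-\hat P_k)(\phi(z)-\bar\phi_k)\|^2$, and $r_k=\infty$ if $n_k=0$.
\ENSURE $\hat f_n(z)=\argmin_k r_k(z)$, with ties going to the smallest index.
\end{algorithmic}
\end{algorithm}

Here $v^{\otimes2}$ is the operator $f\mapsto\langle f,v\rangle v$, and eigenvalues are counted with multiplicity. Apart from ties between eigenvalues, these affine subspaces minimize the total squared fitting error among all choices whose dimensions sum to at most $d$. In~\cite{Wang} every class has the same dimension. Sharing a total dimension is what lets the class frequencies enter.

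\subsection{The Main Theorem}
We write $R(\hat f_n)$ for the error probability given the training set.

\begin{mydef}
A rule is strongly consistent if $R(\hat f_n)\to R^*$ a.s., and weakly consistent if $\bbE R(\hat f_n)\to R^*$.
\end{mydef}

\begin{thm}\label{thm:main}
Let $D\ge1$ and $K\ge2$. For the randomized rule with total dimension $d_n$, the following are equivalent.

(1) $d_n\to\infty$ and $d_n/n\to0$.

(2) The rule is strongly consistent for every distribution of $(X,Y)$.

(3) The rule is weakly consistent for every distribution of $(X,Y)$.

\noindent
For each distribution, a single event of probability one serves in (2) for all sequences satisfying (1). Thus $d_n$ may be chosen from the data.
\end{thm}

The law $\mu$ of $X$ may be unbounded, atomic or fractal. The random coordinate cannot simply be dropped: if $X$ takes two values, every class takes both, and $d\ge K$, then all the plain subspaces eventually coincide. It can be dropped for the data models that motivate subspace methods.

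Call $\mu$ \emph{locally flat} if for $\mu$-a.e.\ $x$ there are $g(x)\in(0,\infty)$ and a linear subspace $T(x)$ of dimension $q(x)\ge1$ such that
\begin{equation}\label{eq:flat}
h^{-q(x)}\mu(x+h\,\cdot)\to g(x)\vol_{T(x)}\quad\text{vaguely as }h\to0.
\end{equation}
By the Lebesgue--Besicovitch differentiation theorem, this covers all densities on $\R^D$, all densities on subspaces or $C^1$ submanifolds of positive dimension, and all countable mixtures of these. Put $\eta_k(x)=\bbP[Y=k\mid X=x]$.

\begin{thm}\label{thm:flat}
If $\mu$ is locally flat, $d_n\to\infty$ and $d_n/n\to0$, then the plain rule is strongly consistent. Moreover, there are constants $\kappa_q\in(0,\infty)$, depending only on $q$ and $D$, such that almost surely
\begin{equation}\label{eq:weyl}
r_k(x)\left(\frac{\eta_k(x)g(x)}{\hat\lambda}\right)^{1/(q(x)+1)}\longrightarrow\kappa_{q(x)}
\quad\text{in $\mu$-measure on }\{\eta_k>0\}.
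\end{equation}
\end{thm}

So the reconstruction error estimates a negative power of the class density. This is not a consequence of the richness of the feature space, as the next result shows.

\begin{prop}\label{prop:gauss}
With the Gaussian kernel $e^{-|z-z'|^2}$, the randomized rule fails to be weakly consistent for some distribution and some sequence satisfying (1).
\end{prop}

\subsection{Discussions}
Where class $k$ is more likely than class $l$, its local eigenvalues are larger by the factor $\eta_k/\eta_l$. It gains an advantage only if this factor pushes some of them across the cutoff $\hat\lambda$. If the cutoff falls in a spectral gap, the two classes keep essentially the same directions. The main work is to exclude such gaps for an arbitrary measure (Proposition~\ref{prop:gap}).

\paragraph{Complexity.} Training diagonalizes one centered Gram matrix per class, in $\mathcal O(\sum_k n_k^2(n_k+D))$ operations. A prediction takes $\mathcal O(n(D+d))$ operations.

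\paragraph{Earlier work.} Hoffmann~\cite{Hoffmann} used the kernel PCA reconstruction error to detect novelties. De Vito, Rosasco and Toigo~\cite{DRT} proved that spectral estimators of this kind recover the support of a distribution, and Rudi, Canas and Rosasco~\cite{Rudi} bounded the average reconstruction error. Lasserre~\cite{Lasserre} analyzed a related Christoffel function classifier, with guarantees for classes with disjoint supports. These results do not compare overlapping classes.

The closest analytic result is due to Pauwels, Bach and Vert~\cite{PBV}. They find the asymptotics of $\langle\phi(x),(C+\lambda)^{-1}\phi(x)\rangle$ for the population covariance $C$ of a bounded density, at continuity points, and they suggest an extension to other spectral functions. We use their variational formula. Unlike a resolvent, however, a spectral projection is neither monotone nor continuous in $C$. Formula~\eqref{eq:weyl} is a local Weyl law (compare~\cite{Hormander}), here for empirical operators and measurable densities, in the whole range $d=o(n)$. We know of no published distribution-free consistency theorem for class-wise PCA.

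Some tools are adapted from elsewhere. The random coordinate and the use of bounded differences follow~\cite{DGKL}. The dyadic approximation in Step 1 of Proposition~\ref{prop:gap} follows Birman and Solomyak~\cite{BS}, and the bound obtained there is an analogue of the endpoint Lieb--Thirring inequality~\cite{Weidl}. The telescoping in Step 5 is Bernstein's classical device.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:flat}}\label{sec:proof}
\subsection{Notations}
Let $\rho$ be the law of $Z$, regard $\eta_k$ as a function of $z$, and put $\hat\rho_k=\frac1n\sum_{y_i=k}\delta_{z_i}$. The set $B(z,r)$ is the closed ball of the maximum norm. Constants $c,C>0$ may change from line to line and never depend on $n$ or $\lambda$. In the setting of either theorem,
\begin{equation}\label{eq:growth}
\liminf_{r\to0}\frac{\rho(B(z,Jr))}{\rho(B(z,r))}\ge J\qquad\text{for all $J\ge1$ and $\rho$-a.e.\ }z.
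\end{equation}
In Theorem~\ref{thm:main} this holds because $\rho(B(z,r))=2r\mu(B(x,r))$ for small $r$. In Theorem~\ref{thm:flat} it follows from~\eqref{eq:flat}.

We have $\|\phi(z)\|=1$, so $\sum_k\tr\hat S_k\le1$ and $\hat\lambda\le1/(d+1)$. Also $\|\phi(z)-\phi(z')\|^2\le2|z-z'|$. The space $\cH$ is the Sobolev space $H^s(\R^p)$ with $s=(p+1)/2$, and
\begin{equation}\label{eq:norm}
\|f\|^2=h^{-1}[f(z+h\,\cdot)]_h^2,\qquad [F]_h^2=c_p\int|\widehat F(\omega)|^2(h^2+|\omega|^2)^s\,d\omega .
\end{equation}
In particular, a fixed smooth bump dilated to scale $h\le1$ has squared norm at most $C/h$.

For a measure $\nu$ such that $C_\nu=\int\phi^{\otimes2}d\nu$ is bounded, define the local spectral measure
\[
\sigma^\nu_z(A)=\|\one_A(C_\nu)\phi(z)\|^2,\qquad A\subset[0,\infty).
\]
For finite $\nu\neq0$, define $\tilde\sigma^\nu_z$ in the same way after subtracting from $\phi$ its $\nu$-average. Then
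\[
r_k(z)=\tilde\sigma_z^{\hat\rho_k}([0,\hat\lambda]).
\]

Dyadic cubes are half-open, with side $\ell(Q)\in\{2^j:j\in\mathbb Z\}$. Given a probability measure $\nu$ and $\alpha\in\{1,2\}$, call $Q$ \emph{$t$-heavy} if $\nu(Q)\ell(Q)^\alpha>t$. For $\nu$-a.e.\ $z$ there is a smallest $t$-heavy cube $Q_t(z)$ containing $z$, and its side $h_t(z)$ tends to $0$ with $t$. We will often use
\begin{equation}\label{eq:pack}
\sum_{Q\ t\text{-heavy}}\ell(Q)^{-\alpha}\le\frac2t,\qquad
\nu\{z:Q_t(z)=Q\}\le\frac{Ct}{\ell(Q)^{\alpha}}.
\end{equation}
For the first bound, note that every heavy cube contains a minimal one. The minimal ones are disjoint and satisfy $\ell(Q)^{-\alpha}<\nu(Q)/t$, and including their ancestors at most doubles the sum. For the second, the set in question is a union of children of $Q$ that are not heavy.

Except in Section~\ref{sec:gap} we take $\nu=\rho$ and $\alpha=1$, and we put $m_\lambda(z)=\lambda/h_\lambda(z)$. Thus $\rho(B(z,h_\lambda(z)))>m_\lambda(z)$. The \emph{blow-up} of a measure $\nu$ at $(z,h,\lambda)$ is the measure $(h/\lambda)\,\nu(z+h\,\cdot)$.

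\subsection{Four Lemmas}
The first lemma says that $\rho$ is well behaved at scale $h_\lambda(z)$ around most points. Let $\Gamma_\lambda(M)$ be the set of $z$ such that
\[
\rho(B(z,Jh_\lambda(z)))\le MJ^{2p+2}m_\lambda(z)\quad\text{for all integers }J\ge1 .
\]

\begin{lemma}\label{lem:reg}
(a) $\rho(\Gamma_\lambda(M))\ge1-C/M$.

(b) For any $y$, the points $z\in\Gamma_\lambda(M)$ with $y\in B(z,Jh_\lambda(z))$ have at most $C(M,J)$ distinct cubes $Q_\lambda(z)$.
\end{lemma}
\begin{proof}
(a) Suppose the inequality fails at $z$ for a given $J$. Then one of the $(2J+1)^p$ dyadic cubes of side $h_\lambda(z)$ within $J$ steps of $Q_\lambda(z)$ is $t$-heavy, with $t=MJ^{2p+2}\lambda/(2J+1)^p$. Each $t$-heavy cube arises in this way from at most $(2J+1)^p$ cubes $Q_\lambda(z)$. By~\eqref{eq:pack}, these $z$ have measure at most $C(2J+1)^p\lambda/t\le C/(MJ^2)$. Now sum over $J$.

(b) Take two such points with scales $h'\le h$. Then $Q_\lambda(z')\subset B(z,3Jh)$, so $\lambda/h'\le M(3J)^{2p+2}\lambda/h$. Hence boundedly many sides occur, and there are boundedly many cubes of each side.
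\end{proof}

The second lemma contains all the probability needed for consistency.

\begin{lemma}\label{lem:sample}
Assume~\eqref{eq:growth}. Almost surely, the following holds for every sequence with $d_n\to\infty$ and $d_n/n\to0$. There are $\lambda_n\to0$ with $\lambda_n/2<\hat\lambda\le\lambda_n$ for large $n$, such that, writing $h=h_{\lambda_n}(z)$ and $m=m_{\lambda_n}(z)$:

(a) For all $J$ and $k$, $\hat\rho_k(B(z,Jh))/m\to0$ in $\rho$-measure on $\{\eta_k=0\}$.

(b) Suppose $\rho(E_n)\ge\eps>0$ along a subsequence. Then along a further subsequence there are $z_n\in E_n$, numbers $e_k$ and a Radon measure $\tau\ne0$ such that $h_n:=h_{\lambda_n}(z_n)\to0$, $\eta_k(z_n)\to e_k$, and the blow-ups of $\rho$ and $\hat\rho_k$ at $(z_n,h_n,\lambda_n)$ converge vaguely to $\tau$ and $e_k\tau$.
\end{lemma}
\begin{proof}
Let $\Lambda_n=\{2^{-j}:0\le j\le4\log_2n\}$, and let $\lambda_n$ be its least element that is at least $\hat\lambda$. Then $\lambda_n\to0$.

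\emph{Step 1: $nm_{\lambda_n}\to\infty$ in measure.} Fix an integer $L\ge2$. Call $\lambda\in\Lambda_n$ \emph{sparse} if the set $\{h_\lambda\le1,\ nm_\lambda\le L\}$ has measure at least $1/L$. For sparse $\lambda$, let $\mathcal Q$ be the family of cubes $Q_\lambda(z)$ with $z$ in this set and in $\Gamma_\lambda(M)$, where $M=M(L)$ is large. Put $m_Q=\lambda/\ell(Q)<\rho(Q)$. By~\eqref{eq:pack} and Lemma~\ref{lem:reg}, we have $\sum_{\mathcal Q}m_Q\ge c$, and the tripled cubes $3Q$ have bounded overlap.

Choose bumps $b_Q$, equal to $1$ on $Q$ and supported in $3Q$, with $\|b_Q\|^2\le C_0/\ell(Q)$ and $C_0\ge1$. Call $Q$ \emph{crowded} if it contains at least $2KC_0nm_Q$ sample points. For large $n$ this has probability at least $cnm_Q$. Indeed, one point suffices if $2KC_0nm_Q\le1$. Otherwise $nm_Q$ lies in a fixed compact subset of $(0,\infty)$, and the Poisson limit for $\mathrm{Bin}(n,m_Q)$ applies.

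The number of crowded cubes thus has mean at least $cn$, and it changes by at most $C$ when one sample point is replaced. McDiarmid's inequality~\cite{McD} and the Borel--Cantelli lemma show that, almost surely for all large $n$, every sparse $\lambda\in\Lambda_n$ has at least $cn$ crowded cubes. This event does not involve $d_n$.

Let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of the class indicator vectors and the vectors $(e(z_i)\one\{y_i=k\})_i$, with $e$ in the range of $\hat P_k$. Its rank is at most $d_n+K$. For $f\in\cH$ and $\mathbf f=(f(z_i))_i$,
\[
|(I-\Pi)\mathbf f|^2\le\sum_i\langle f,(I-\hat P_{y_i})(\phi(z_i)-\bar\phi_{y_i})\rangle^2\le nK\lambda_n\|f\|^2.
\]
Suppose $\lambda_n$ is sparse, $Q$ is crowded and $f=b_Q$. Then the right side is at most $|\mathbf f|^2/2$. Since $|\Pi\mathbf f|^2\le|\mathbf f|^2\sum_{z_i\in3Q}\Pi_{ii}$, we get $\sum_{z_i\in3Q}\Pi_{ii}\ge1/2$. Summing over the crowded cubes gives $d_n+K\ge cn$. Therefore $\lambda_n$ is eventually not sparse. As $L$ is arbitrary and $h_{\lambda_n}\to0$ a.e., the claim follows.

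By~\eqref{eq:growth}, $\rho(B(z,r))=O(r^{1/2})$, and hence $m_\lambda(z)=O(\lambda^{1/3})$, for a.e.\ $z$. So $\min\Lambda_n$ is eventually sparse and differs from $\lambda_n$. This gives $\hat\lambda>\lambda_n/2$.

\emph{Step 2: local averages.} Fix a countable family $\mathcal G\subset C_c(\R^p)$ that determines vague convergence and contains a majorant of each $\one_{B(0,J)}$. For $\psi\in\mathcal G$ put
\[
\Delta_\lambda(z)=\frac1{m_\lambda(z)}\int\psi\Big(\frac{y-z}{h_\lambda(z)}\Big)\,d(\hat\rho_k-\eta_k\rho)(y).
\]
On $\Gamma_\lambda(M)$ this has mean zero and variance at most $C/(nm_\lambda(z))$. Hence the $\rho$-integral of $|\Delta_\lambda|$ over $\Gamma_\lambda(M)\cap\{nm_\lambda>L\}$ has mean at most $C/\sqrt L$, with $C=C(M,\psi)$. Replacing one sample point changes it by at most $C/n$, by Lemma~\ref{lem:reg}(b) and~\eqref{eq:pack}. By McDiarmid's inequality, almost surely for large $n$ the integral is at most $2C/\sqrt L$ for all $\lambda\in\Lambda_n$.

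Let $L\to\infty$ and then $M\to\infty$. Step 1 gives $\Delta_{\lambda_n}\to0$ in measure. The Besicovitch differentiation theorem and Lemma~\ref{lem:reg}(a) allow us to replace $\eta_k(y)$ by $\eta_k(z)$, so
\begin{equation}\label{eq:avg}
\frac1m\int\psi\Big(\frac{y-z}h\Big)\big(d\hat\rho_k(y)-\eta_k(z)\,d\rho(y)\big)\to0\quad\text{in measure}.
\end{equation}
Together with Lemma~\ref{lem:reg}(a), this proves (a).

For (b), fix $M$ with $\rho(E_n\cap\Gamma_{\lambda_n}(M))\ge\eps/2$. A diagonal argument gives points $z_n$ in these sets at which $h$ and all the countably many expressions~\eqref{eq:avg} tend to zero. The blow-ups of $\rho$ at these points are locally uniformly bounded, and they give mass at least $1$ to $B(0,1)$. Pass to a subsequence along which they and the numbers $\eta_k(z_n)$ converge.
\end{proof}

Principal components are global objects. The third lemma shows that the local spectral measure nevertheless depends only on the blow-up. Define
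\[
G_\tau(t)=\sup_{F\in C_c^\infty(\R^p)}\Big\{2F(0)-\int F^2d\tau-t[F]_0^2\Big\},\qquad t>0 .
\]

\begin{lemma}\label{lem:blow}
Let $h_n\to0$, and let the blow-ups $\tau_n$ of $\nu_n$ at $(z_n,h_n,\lambda_n)$ converge vaguely to a Radon measure $\tau\ne0$. Let $\sigma_n$ be either $h_n^{-1}\sigma^{\nu_n}_{z_n}(\lambda_n\,\cdot)$ or $h_n^{-1}\tilde\sigma^{\nu_n}_{z_n}(\lambda_n\,\cdot)$, assumed to be defined. Then $\sigma_n$ converges vaguely on $[0,\infty)$ to the unique Radon measure $\sigma_\tau$ with
\begin{equation}\label{eq:stieltjes}
G_\tau(t)=G_\tau(\infty)+\int\frac{d\sigma_\tau(v)}{v+t}.
\end{equation}
Moreover, $\sigma_{c\tau}(cA)=\sigma_\tau(A)$ for every $c>0$.
\end{lemma}
\begin{proof}
For a positive invertible operator $B$ we have $\langle v,B^{-1}v\rangle=\sup_f\{2\langle v,f\rangle-\langle f,Bf\rangle\}$. With~\eqref{eq:norm}, this gives in the uncentered case
\[
\int\frac{d\sigma_n(v)}{v+t}=G_n(t):=\sup_{F\in H^s}\Big\{2F(0)-\int F^2d\tau_n-t[F]_{h_n}^2\Big\}.
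\]
In the centered case, define $G_n$ by the supremum over $F=f+\text{constant}$, $f\in H^s$, with penalty $t[f]_{h_n}^2$. Maximizing over the constant gives $G_n(t)=\beta_n+\int d\sigma_n/(v+t)$, where $\beta_n=1/\tau_n(\R^p)$. In the uncentered case put $\beta_n=0$ and $f=F$.

We claim that $G_n(t)\to G_\tau(t)<\infty$. Testing with $F\in C_c^\infty$ gives $\liminf G_n\ge G_\tau$. For the converse, let $F_n$ be maximizers, with $H^s$ parts $f_n$. They satisfy
\[
\int F_n^2d\tau_n+t[f_n]_{h_n}^2\le2F_n(0),\qquad
|F_n(y)-F_n(y')|^2\le2|y-y'|\,[f_n]_{h_n}^2 .
\]
Some fixed ball has $\tau_n$-mass at least $c$, so $F_n(0)^2\le CF_n(0)$. Hence $F_n(0)$, $\int F_n^2d\tau_n$ and $[f_n]_{h_n}$ are bounded. Along a subsequence realizing $\limsup G_n(t)$, we may assume that $F_n\to F$ locally uniformly.

Fix an integer $N>s$, and let $\delta_y^N$ be the $N$th difference with step $y$. By Plancherel's theorem,
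\[
[f]_0^2=c\iint|\delta_y^Nf(x)|^2\,|y|^{-p-2s}\,dx\,dy .
\]
This formula extends $[\cdot]_0$ to all continuous functions, and it ignores constants. Fatou's lemma and vague convergence give
\begin{equation}\label{eq:limsup}
\limsup G_n(t)\le2F(0)-\int F^2d\tau-t[F]_0^2 .
\end{equation}

It remains to approximate $F$ by test functions. Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Split $\widehat f_n$ at $|\omega|=1$. The high frequency part has $H^s$ norm at most $C[f_n]_0$. Each derivative of positive order of the low frequency part is bounded by $C[f_n]_0$, because $\int_{|\omega|\le1}|\omega|^{2-2s}d\omega<\infty$. Thus $[\chi F_n]_0\le C([f_n]_0+|F_n(0)|)$. The same estimate applied to $F_n(J\,\cdot)$ gives
\[
[\chi(\cdot/J)F_n]_0\le C\big([f_n]_0+J^{-1/2}|F_n(0)|\big).
\]
By Fatou's lemma, the functions $\chi(\cdot/J)F$, $J\ge1$, are bounded in the norm $(\int(\cdot)^2d\tau+t[\cdot]_0^2)^{1/2}$. This is an $L^2$ norm of the function and its differences, so their pointwise convergence to $F$ implies weak convergence. By Mazur's lemma, convex combinations of them converge in norm. These are compactly supported $H^s$ functions with value $F(0)$ at $0$. Mollifying them shows that the right side of~\eqref{eq:limsup} is at most $G_\tau(t)$. The claim is proved.

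Now $G_n(t)$ is the integral of $(1+v)/(t+v)$ against the finite measure $\sigma_n/(1+v)+\beta_n\delta_\infty$ on $[0,\infty]$. These functions include the constant $1$ and span a dense subspace of $C[0,\infty]$. So the finite measures converge weakly, which gives vague convergence, \eqref{eq:stieltjes} and uniqueness. The last assertion follows from $G_{c\tau}(t)=c^{-1}G_\tau(t/c)$.
\end{proof}

The fourth lemma treats a class that is locally absent, for which the limiting blow-up is zero.

\begin{lemma}\label{lem:absent}
On the event of Lemma~\ref{lem:sample}, $r_l/h_{\lambda_n}\to\infty$ in $\rho$-measure on $\{\eta_l=0\}$.
\end{lemma}
\begin{proof}
Fix $A$ and $M$. We will choose a large integer $J$, then a large power of two $J'>J$, then a small $\delta$. With $h,m$ as in Lemma~\ref{lem:sample}, let $W_n$ be the set of $z\in\Gamma_{\lambda_n}(M)$ such that
\[
r_l(z)\le Ah,\quad Jh\le1,\quad \hat\rho_l(B(z,Jh))\le\delta m,\quad \rho(B(z,J'h))\ge J'm/2 .
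\]
By Lemma~\ref{lem:sample}(a) and~\eqref{eq:growth}, the last three conditions hold on $\{\eta_l=0\}$ outside a set of measure $o(1)$. It is therefore enough to make $\rho(W_n)$ arbitrarily small.

Suppose $z,z'\in W_n$ have the same scale $h$, and $Jh<|z-z'|_\infty\le3J'h$. Take a bump $0\le b\le1$ supported in $B(z,Jh)$, with $b(z)=1$ and $\|b\|^2\le C/(Jh)$. Then
\[
\|\hat P_lb\|^2\le\langle b,\hat S_lb\rangle/\hat\lambda\le2\delta/h.
\]
The vector $w=\phi(z)-\phi(z')$ satisfies $\|w\|^2\le CJ'h$ and $\|(I-\hat P_l)w\|\le2\sqrt{Ah}$. Therefore
\[
1=\langle\hat P_lb,w\rangle+\langle b,(I-\hat P_l)w\rangle\le C\sqrt{\delta J'}+C\sqrt{A/J}.
\]
This is impossible when $J=J(A)$ is large and $\delta=\delta(J')$ is small.

For each $h$, choose a maximal set of points of $W_n$ with scale $h$ and mutual maximum-norm distances greater than $Jh$. Let $N_h$ be its size. Then $\rho(W_n)\le MJ^{2p+2}\lambda_n\sum_hN_h/h$. The distances in fact exceed $3J'h$, by the previous paragraph. Around each chosen point, $B(z,J'h)$ meets a dyadic cube of side $J'h$ and mass at least $3^{-p}J'm/2$. These cubes are distinct and $cJ'^2\lambda_n$-heavy. By~\eqref{eq:pack}, $\sum_hN_h/(J'h)\le C/(J'^2\lambda_n)$. Thus $\rho(W_n)\le CMJ^{2p+2}/J'$.
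\end{proof}

\subsection{Absence of Spectral Gaps}\label{sec:gap}
Let $\bar\rho$ be the product of $\mu$ with Lebesgue measure on all of $\R$. We will see that $C_{\bar\rho}$ is bounded. The measure $\bar\sigma_x=\sigma^{\bar\rho}_{(x,u)}$ does not depend on $u$. In this subsection, cubes lie in $\R^D$ and heaviness refers to $\nu=\mu$ and $\alpha=2$. The resulting scale $h_\lambda(x)$ equals the earlier $h_\lambda(x,u)$ whenever it is at most $1$ and $0\le u<1$.

\begin{prop}\label{prop:gap}
Let $\mu$ be any probability measure on $\R^D$, and let $0<a<b$ and $\eps>0$. There is $\delta>0$ such that for all $0<\lambda\le\delta$,
\[
\mu\{x:\ \bar\sigma_x((a\lambda,b\lambda))\le\delta h_\lambda(x)\}\le\eps .
\]
\end{prop}

The idea is to decompose by frequency in the extra coordinate. Many eigenvalues lie above the window $(a\lambda,b\lambda)$ at low frequency and few at high frequency, so many must cross it. The difficulty is that the crossing eigenfunctions might nearly vanish at the points we care about. We rule this out by analytic continuation in the frequency.

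\begin{proof}
Here $s=(D+2)/2$, and we use complex scalars. For $w>0$ define $v_w(x)\in L^2(\R^D)$ and an operator $C_w$ by
\[
v_w(x)(\omega)=c_De^{-i\omega\cdot x}(|\omega|^2+w)^{-s/2},\qquad C_w=\int v_w(x)^{\otimes2}d\mu(x),
\]
with $c_D$ chosen so that $\|v_1(x)\|^2=2$. Then
\begin{equation}\label{eq:gram}
\langle v_w(x),v_w(y)\rangle=w^{-1}\Psi(\sqrt w(x-y)),
\end{equation}
where $\Psi$ is real, continuous and rapidly decreasing, and $\Psi(0)=2$.

The Fourier transform of the Laplace kernel on $\R^{D+1}$ is a multiple of $(1+|\omega|^2+\xi^2)^{-s}$. Hence $\phi(x,u)\mapsto(2\pi)^{-1/2}e^{-i\xi u}v_{1+\xi^2}(x)$ extends to a unitary map of $\cH$ onto $L^2(d\xi;L^2(\R^D))$. By Plancherel's theorem in $u$, the operator $C_{\bar\rho}$ acts on the fiber over $\xi$ as $C_{1+\xi^2}$. So it has norm at most $2$, and
\begin{equation}\label{eq:fiber}
\bar\sigma_x(A)=\frac1{2\pi}\int_1^\infty\|\one_A(C_w)v_w(x)\|^2\frac{dw}{\sqrt{w-1}}.
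\end{equation}

\emph{Step 1: counting eigenvalues.} Let $\cN(w)$ be the number of eigenvalues of $C_w$ above $a\lambda$. It is nonincreasing, since increasing $w$ multiplies $C_w$ on both sides by a self-adjoint contraction. We claim that
\begin{equation}\label{eq:count}
\sum_{j\in\mathbb Z}4^j\cN(4^j)\le C/\lambda .
\end{equation}
Let $t=c\lambda$ with $c$ small. Let $w=4^j$, and let $H_j$ be the number of $t$-heavy cubes of side at most $2^{-j}$. Write $C_w=C'+C''$, where $C'$ is the contribution of the cubes of side $2^{-j}$ that are not $t$-heavy. Each of them has mass at most $tw$. By~\eqref{eq:gram} and Schur's test, $\|C'\|\le Ct\le a\lambda/2$.

Every remaining $x$ has $Q_t(x)$ among the $H_j$ heavy cubes. For such a cube $Q$, with side $\ell$ and center $x_Q$, take the $D+1$ functions $\omega^\beta\one\{|\omega|\le1/\ell\}v_w(x_Q)$, $|\beta|\le1$. By Taylor's formula, for $x\in Q$ the squared distance from $v_w(x)$ to their span is at most
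\[
C\int_{\R^D}\min(1,\ell^4|\omega|^4)\,|\omega|^{-D-2}d\omega=C\ell^2 .
\]
By~\eqref{eq:pack}, the compression of $C''$ to the orthogonal complement of all these functions has trace at most $CtH_j$. Hence $C''$ has at most $CH_j$ eigenvalues above $a\lambda/2$, and $\cN(4^j)\le CH_j$. Finally,
\[
\sum_j4^jH_j\le\frac43\sum_{Q\ t\text{-heavy}}\ell(Q)^{-2}\le\frac Ct,
\]
which proves~\eqref{eq:count}.

\emph{Step 2: low frequency.} Let $x_1,\dots,x_N$ have distinct cubes $Q_\lambda(x_i)$ of the same side $h$. For $\zeta>0$ put $A(\zeta)=\lambda^{-1}C_{\zeta/h^2}$, and define $V(\zeta):\mathbb C^N\to L^2(\R^D)$ on the standard basis by
\[
V(\zeta)\mathbf e_i=h^{-1}v_{\zeta/h^2}(x_i).
\]
Then $\|V(\zeta)\mathbf e_i\|^2=2/\zeta$. By~\eqref{eq:gram} and Schur's test, $\|V(\zeta)\|$ is bounded in terms of $\zeta$ and $D$ alone.

Let $\bar v$ be the $\mu$-average of $h^{-1}v_{\zeta/h^2}$ over $Q_\lambda(x_i)$. This cube has mass greater than $\lambda/h^2$, so Jensen's inequality gives $\bar v^{\otimes2}\le A(\zeta)$. Hence $\|\one_{[0,b]}(A(\zeta))\bar v\|^2\le b$. By the continuity of $\Psi$, $\|V(\zeta)\mathbf e_i-\bar v\|^2=o(1/\zeta)$ uniformly as $\zeta\to0$. So there is $\zeta_0\le1/2$, depending only on $b$ and $D$, with
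\[
\|\one_{(b,\infty)}(A(\zeta_0))V(\zeta_0)\mathbf e_i\|^2\ge1/\zeta_0\ge2 .
\]
The matrix $V^*\one_{(b,\infty)}(A)V$ at $\zeta_0$ thus has trace at least $2N$ and bounded norm. Consequently, for some $\gamma=\gamma(b,D)\in(0,1)$,
\begin{equation}\label{eq:low}
V^*\one_{(b,\infty)}(A)V\ \text{ has at least $\gamma N$ eigenvalues $\ge1$ at }\zeta=\zeta_0 .
\end{equation}

\emph{Step 3: choosing a scale.} Suppose the proposition is false. Then there are $\delta_n\to0$, values $\lambda\le\delta_n$, and sets $E_n$ with $\mu(E_n)\ge\eps/2$ on which
\[
\bar\sigma_x((a\lambda,b\lambda))\le\delta_nh_\lambda(x)\quad\text{and}\quad h_\lambda(x)^2\le\zeta_0.
\]
Let $N_j$ count the cubes $Q_\lambda(x)$, $x\in E_n$, of side $2^{-j}$. By~\eqref{eq:pack}, $\sum_j4^jN_j\ge c\eps/\lambda$. If $\zeta_1\ge1$ is a power of $4$, then~\eqref{eq:count} gives $\sum_j4^j\cN(4^j\zeta_1)\le C/(\zeta_1\lambda)$. Fix $\zeta_1$ large, independently of $n$. Then some $j$ has $\cN(4^j\zeta_1)<\gamma N_j/2$.

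Apply Step 2 with $h=2^{-j}$ and $N=N_j$, taking for each of these cubes a point $x_i\in E_n$ whose cube it is. The objects $N,A,V$ now depend on $n$. Put $I=[\zeta_0,2\zeta_1]$ and $I'=[\zeta_1,2\zeta_1]$. By the choice of $j$ and by~\eqref{eq:fiber},
\begin{gather}
\operatorname{rank}\one_{(a,\infty)}(A(\zeta))<\gamma N/2\quad\text{for }\zeta\in I',\label{eq:high}\\
\int_I\frac1N\tr\big(V^*\one_{(a,b)}(A)V\big)\,d\zeta\le C\delta_n\to0 .\label{eq:empty}
\end{gather}
We show that~\eqref{eq:low}, \eqref{eq:high} and~\eqref{eq:empty} are incompatible.

\emph{Step 4: complex frequency.} Let $\Omega\supset I$ be an open rectangle whose closure lies in the sector $|\arg\zeta|<\pi/(2s)$. Let $M(\zeta)$ be multiplication by
\[
\left(\frac{h^2|\omega|^2+1}{h^2|\omega|^2+\zeta}\right)^{s/2}.
\]
On $\Omega$ we have $\|M^{\pm1}\|\le C$ and $\operatorname{Re}M^{-2}\ge c$. For real $\zeta$ we have $A=MA(1)M$, and so
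\begin{gather*}
V=MV(1),\qquad V^*=V(1)^*M,\\
S:=(1+A)^{-1}=M^{-1}\big(M^{-2}+A(1)\big)^{-1}M^{-1}.
\end{gather*}
Since $A(1)\ge0$, the right sides are holomorphic and bounded on $\Omega$, uniformly in $n$. The same is then true of the resulting extension of $V^*F(S)V$, for any fixed polynomial $F$. By Cauchy's estimate and Weierstrass's theorem, for each $F\in C[0,1]$ the functions $N^{-1}\tr V^*F(S)V$ form an equicontinuous family on $I$.

Choose an interval $\Theta=[\theta-\beta,\theta+\beta]$, $\beta>0$, inside $(\frac1{1+b},\frac1{1+a})$. Take a continuous $F$ between the indicators of these two intervals. Equicontinuity and~\eqref{eq:empty} give
\begin{equation}\label{eq:unif}
\sup_I\frac1N\tr V^*\one_\Theta(S)V\to0 .
\end{equation}

\emph{Step 5: approximating the projection.} On $I$ put $T=V^*\one_{[0,\theta]}(S)V$. For $m\ge1$ define the polynomial
\[
F_m(y)=\sum_{i\le\theta m}\binom mi y^i(1-y)^{m-i},
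\]
and let $T_m$ be the holomorphic extension of $V^*F_m(S)V$. Write $\|\cdot\|_*$ for the trace norm divided by $N$. On $\Omega$ we have $\|T_m\|_*\le e^{Cm}$. By Hoeffding's inequality, $|F_m-\one_{[0,\theta]}|\le e^{-2\beta^2m}+\one_\Theta$ on $[0,1]$. So~\eqref{eq:unif} gives, for each fixed $m$ and all large $n$,
\begin{equation}\label{eq:approx}
\sup_I\|T_m-T\|_*\le\eps_m:=Ce^{-2\beta^2m}.
\end{equation}
Here and below, constants do not depend on $m$.

We use the two-constants theorem~\cite{Ransford}. Let $\varpi$ be continuous on $\overline\Omega$, harmonic in $\Omega\setminus I$, equal to $1$ on $I$ and equal to $0$ on $\partial\Omega$. It is positive in $\Omega$. The theorem says that a subharmonic function that is at most $\alpha_0$ on $\Omega$ and at most $\alpha_1$ on $I$ is at most $\varpi\alpha_1+(1-\varpi)\alpha_0$.

Apply this to the subharmonic function $\log\|T_{m+1}-T_m\|_*$. Fix an open rectangle $\Omega'\supset I$ on which $\varpi$ is close enough to $1$. On $\Omega'$ we obtain $\|T_{m+1}-T_m\|_*\le Ce^{-\beta^2m}$ for large $n$. Summing, there is a constant $C_1$ such that for each fixed $m$ and all large $n$,
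\begin{equation}\label{eq:bdd}
\sup_{\Omega'}\|T_m\|_*\le C_1 .
\end{equation}

\emph{Step 6: comparing ranks.} Let $N'=\lceil\gamma N\rceil$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $T_m(\zeta)$. The function
\[
\Phi(\zeta)=\frac1{N'}\sum_{i\le N'}\log s_i=\frac1{N'}\log\big\|\wedge^{N'}T_m(\zeta)\big\|
\]
is subharmonic, because the exterior power is holomorphic in $\zeta$. By~\eqref{eq:bdd} and the concavity of the logarithm, $\Phi\le C_2:=\log((C_1+1)/\gamma)$ on $\Omega'$.

On $I'$, the rank of $T$ is less than $N'/2$ by~\eqref{eq:high}. Hence $\sum_{i>N'/2}s_i\le N\eps_m$ by~\eqref{eq:approx}. Divide these singular values by $\eps_m$ and use concavity again. Once $\eps_m\le1$, this gives $\Phi\le C_2+\frac12\log\eps_m$ on $I'$.

For large $m$ we have $F_m\ge\frac12\one_{[0,\theta-\beta]}$ on $[0,1]$, so $T_m\ge\frac12V^*\one_{(b,\infty)}(A)V$ on $I$. By~\eqref{eq:low}, $\Phi(\zeta_0)\ge-\log2$. The two-constants theorem for the pair $(\Omega',I')$ now gives
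\[
-\log2\le C_2+c\log\eps_m ,
\]
with $c>0$ independent of $m$ and $n$. Taking $m$ large and then $n$ large yields a contradiction.
\end{proof}

\subsection{Proof of the Theorems}
We work on the event of Lemma~\ref{lem:sample}. Since
\[
R(\hat f_n)-R^*=\int\big(\max_k\eta_k-\eta_{\hat f_n}\big)\,d\rho\le\sum_{k,l}\rho\{\eta_k>\eta_l,\ r_k\ge r_l\},
\]
consistency follows if each term on the right tends to zero.

First, $r_k/h_{\lambda_n}$ is bounded in measure on $\{\eta_k>0\}$. Otherwise it tends to infinity uniformly on some sets $E_n\subset\{\eta_k\ge\theta\}$ with $\theta>0$ and $\rho(E_n)\ge\eps$, along a subsequence. But at the points given by Lemma~\ref{lem:sample}(b), Lemma~\ref{lem:blow} yields $\limsup r_k(z_n)/h_n\le\sigma_{e_k\tau}([0,1])<\infty$. Together with Lemma~\ref{lem:absent}, this shows in both settings that
\begin{equation}\label{eq:zero}
\rho\{\eta_k>\eta_l=0,\ r_k\ge r_l\}\to0 .
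\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (1), and suppose that $\rho\{\eta_k>\eta_l>0,\ r_k\ge r_l\}\not\to0$. Then there are $0<\theta_0<\theta_1<\theta_2$ and, along a subsequence, sets $E_n$ of measure bounded below on which
\[
\theta_0\le\eta_l\le\theta_1,\qquad \eta_k\ge\theta_2,\qquad r_k\ge r_l .
\]
We may assume that $\hat\lambda/\lambda_n\to\vartheta\in[\frac12,1]$. Choose $a,b$ with $\vartheta/\theta_2<a<b<\vartheta/\theta_1$. By Proposition~\ref{prop:gap}, we can shrink the $E_n$, keeping their measure bounded below, so that for some $\delta>0$ every $(x,u)\in E_n$ satisfies
\[
\delta\le u\le1-\delta\quad\text{and}\quad\bar\sigma_x((a\lambda_n,b\lambda_n))\ge\delta h_{\lambda_n}(x,u).
\]

Take $z_n\in E_n$ and $\tau$ from Lemma~\ref{lem:sample}(b). The measures $\rho$ and $\bar\rho$ agree on $B(z_n,\delta)$, so the blow-ups of $\bar\rho$ also converge to $\tau$. Lemma~\ref{lem:blow} for $\bar\rho$ gives $\sigma_\tau([a,b])\ge\delta$. We have $\vartheta/e_k<a$ and $\vartheta/e_l>b$, so the same lemma for $\hat\rho_k$ and $\hat\rho_l$ gives
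\[
\limsup\frac{r_k(z_n)}{h_n}\le\sigma_\tau([0,a))<\sigma_\tau([0,b])\le\liminf\frac{r_l(z_n)}{h_n}.
\]
This contradicts $r_k(z_n)\ge r_l(z_n)$. With~\eqref{eq:zero}, we obtain (2) on an event that does not depend on $(d_n)$.

Bounded convergence gives (2)$\Rightarrow$(3). Sections~\ref{sec:many} and~\ref{sec:few} prove (3)$\Rightarrow$(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $\tau_0=\vol_T$ with $\dim T=q$. Substituting $r^{-q}F(\cdot/r)$ for $F$, with $r^{q+1}=t$, shows that $G_{\tau_0}(t)=t^{-q/(q+1)}G_{\tau_0}(1)$. The number $G_{\tau_0}(1)$ is positive and finite, and it is invariant under rotations of $T$. By uniqueness in~\eqref{eq:stieltjes}, $\sigma_{\tau_0}([0,v])=\kappa_qv^{1/(q+1)}$ for some $\kappa_q\in(0,\infty)$.

Suppose~\eqref{eq:weyl} fails by a fixed amount on sets $E_n$ of measure bounded below, along a subsequence. Shrink them so that $q$ is constant, $g$ and $\eta_k$ stay in a compact subset of $(0,\infty)$, and~\eqref{eq:flat} holds uniformly on $E_n$ with $h=h_{\lambda_n}(x)$. Take $z_n$ from Lemma~\ref{lem:sample}(b). Pass to a subsequence with $T(z_n)\to T$ and $\hat\lambda/\lambda_n\to\vartheta$. Then $\tau=c_*\vol_T$, where $c_*=\lim g(z_n)h_n^{q+1}/\lambda_n\in(0,\infty)$. By Lemma~\ref{lem:blow},
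\[
\frac{r_k(z_n)}{h_n}\to\kappa_q\Big(\frac{\vartheta}{e_kc_*}\Big)^{1/(q+1)}.
\]
This is~\eqref{eq:weyl} at the points $z_n$, a contradiction. Consistency follows from~\eqref{eq:weyl} and~\eqref{eq:zero}.
\end{proof}

\section{Examples}\label{sec:ex}
All three examples use the randomized rule and two classes.

\subsection{Too Many Dimensions}\label{sec:many}
Suppose $d_n\ge cn$ along a subsequence. Let $X=0$, $\bbP[Y=1]=2/3$ and $\bbP[Y=2]=1/3$. Cut $[0,1]$ into $N=\lfloor d_n/4\rfloor$ equal intervals. Every $\phi(z_i)$ is within squared distance $2/N$ of the affine hull of $N$ fixed feature vectors. So the pooled eigenvalues after the first $2N$ sum to at most $2/N$, and $\hat\lambda\le N^{-2}\le C/n^2$.

Fix $L$ and $\eps\in(0,1)$. By the Poisson limit, the following event has probability bounded below: the test point $Z$ has no class 1 sample within distance $1/n$, and has at least $L$ class 2 samples within distance $\eps/n$.

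On this event, a bump of squared norm at most $Cn$ equals $1$ at $Z$ and vanishes at all class 1 samples. It is orthogonal to the class 1 subspace, so $r_1(Z)\ge c/n$. Let $\psi$ be the average of the feature vectors of $L$ of the nearby class 2 samples. Then $\frac Ln(\psi-\bar\phi_2)^{\otimes2}\le\hat S_2$, and so $\|(I-\hat P_2)(\psi-\bar\phi_2)\|^2\le n\hat\lambda/L$. Since $\|\phi(Z)-\psi\|^2\le2\eps/n$, we get $r_2(Z)\le C(\eps+1/L)/n$.

For small $\eps$ and large $L$, the rule therefore picks class 2 with probability bounded below. It is not weakly consistent.

\subsection{Too Few Dimensions}\label{sec:few}
Suppose $d_n=d$ along a subsequence. Put class 1 at $X=0$ with mass $1/2$. Put class 2 at a point $x'$ with mass $\eps$ and at a point $x''$ with mass $1/2-\eps$, where $|x'|=0.05$ and $e^{-2|x''-x'|}\le\eps$. Then $R^*=0$. The covariance of class 1 has infinite rank, so almost surely $\liminf\hat\lambda\ge\lambda_*>0$, with $\lambda_*$ independent of $\eps$.

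Let $z=(x',u)$ with $|u-\frac12|\le0.05$, and let $f=\phi(z)$. All class 1 samples lie within distance $0.6$ of $z$, so $r_1(z)\le2-2e^{-0.6}<0.91$. For large $n$ we have $\int f^2d\hat\rho_2\le2\eps$. Hence $\langle f,\bar\phi_2\rangle\le3\sqrt\eps$ and $\|\hat P_2f\|^2\le2\eps/\hat\lambda$. It follows that
\[
\sqrt{r_2(z)}\ge\langle f,(I-\hat P_2)(f-\bar\phi_2)\rangle\ge1-3\sqrt\eps-2\sqrt{2\eps/\hat\lambda}.
\]
For small $\eps$, all such $z$ are eventually misclassified, and the risk is at least $\eps/10$ along the subsequence. This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Gaussian Kernel}
\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Now $\cH$ and $\phi$ refer to the Gaussian kernel on $\R^2$. Let $\rho$ be uniform on $\{0,1\}\times[0,1]$, let $g=\pm1/10$ on the two segments, and let $\rho'=(1+g)\rho$. Give the classes the laws $\rho$ and $\rho'$, with prior ratio either $6/5$ or $5/6$. The Bayes rule is constantly $1$ in the first case and constantly $2$ in the second, with $|\eta_1-\eta_2|$ bounded below.

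The centered covariance operators of $\rho$ and $\rho'$ satisfy $0.9S\le S'\le1.1S$. The operator $S$ has infinitely many positive eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$. Since $u\mapsto\phi(x,u)$ is entire, Taylor expansion gives $\alpha_j=O(e^{-j})$. Hence $\alpha_j\ge2\alpha_{j+1}$ for infinitely many $j$.

Fix such a $j$ and let $d=2j$. Under both priors, each class eventually receives exactly $j$ dimensions. So $r_1$ and $r_2$ converge almost surely to the squared distances $r$ and $r'$ from the $j$-dimensional principal affine subspaces $L$ of $\rho$ and $L'$ of $\rho'$. These limits do not depend on the priors.

We claim that $L\ne L'$. Otherwise the difference of the means, $\int g\phi\,d\rho$, equals $S\psi$ for some $\psi\in\cH$. The Gaussian embedding of signed measures is injective, so $\psi-\int\psi\,d\rho=g$ on the segments. By analyticity, $\psi$ then takes two different constant values on two full lines. This is impossible, because $\psi$ vanishes at infinity.

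As $L$ is the unique optimal subspace for $\rho$, we get $\int r'd\rho>\int r\,d\rho$. By analyticity, $r\ne r'$ almost everywhere on at least one segment. There the limiting rule is the same under both priors, while the Bayes rules are opposite. So under one of the priors the lower limit of the expected excess risk is at least an absolute constant. The same prior serves for infinitely many $j$. Let $d_n$ run through the corresponding values $2j$ slowly enough. Then (1) holds and $\bbE R(\hat f_n)\not\to R^*$.
\end{proof}

\section{Conclusion}
Class-wise PCA with a fixed Laplace kernel and one random coordinate learns the Bayes rule of every distribution, and it does so exactly when $d_n\to\infty$ and $d_n/n\to0$. Subspaces fitted only to represent the classes are therefore enough to discriminate between them. They succeed because the spectrum has no local gaps, a property that the Gaussian kernel lacks.

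Several questions remain. Our argument uses compactness and gives no rates, and it would be interesting to know whether NSS attains the minimax rates on H\"older classes. We have not characterized the kernels for which Theorem~\ref{thm:main} holds. Finally, Proposition~\ref{prop:gauss} leaves open whether some special choice of $d_n$ can rescue a fixed Gaussian kernel.

\end{document}
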